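# Exact Recursion in Tensor Product Representations of Subexponential Size

Claude

*Autonomous unpublished manuscript*

ABSTRACT

*Smolensky's tensor product representation of binary trees performs cons, car and cdr exactly, each in one parallel step, using a number of units exponential in the depth. This paper shows how far that number can be reduced while cons remains linear and car and cdr remain single layers of units. Exactness is required on every tree with at most n leaves over a fixed set of atoms. With linear units, $2^{n-1}$ are necessary. With quadratic sigma-pi units that round their output, polynomially many suffice. With rounded linear units, or with Boolean superposition and threshold units, $2^{O(\log^2 n)}$ suffice. With Boolean superposition and conjunctive (Willshaw) retrieval, the least number is $2^{n^{1/3+o(1)}}$. This last lower bound holds for every one-to-one binary representation with conjunctive car and cdr, whether or not it is a tensor product. If the depth is also limited to d, where $\log n=o(d)$ and $d=n^{o(1)}$, the least number of units for conjunctive retrieval is $2^{(1+o(1))\sqrt{2d\log_2 n}}$.*

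## 1. Introduction

A connectionist system that processes trees must be able to put them together and take them apart. Smolensky [21] showed that it can do both without error. If a tree is represented by superimposing tensor products of atoms and positions, then *cons*, *car* and *cdr* become linear maps. His construction gives every position its own dimension. A tree with $n$ leaves occupies only $n$ positions, but a network ready for all such trees must provide for about $2^n$.

Smolensky left open how the growth in the number of binding units can be controlled, and what is lost when units are discarded [21, Section 4]. He also set aside for later analysis a variant in which superposition is logical OR [21, Section 2.2.2]. The present paper takes up these questions for recursive structures.

### 1.1. Exactness and the number of binding units

The choice is commonly presented as one between exact representations of exponential size and compact representations with noisy retrieval (see, e.g., [17]). We will see that exponential size is forced by the linearity of *car* and *cdr*. Exactness, superposition, linear *cons* and one-step operation can all be had with far fewer units.

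For trees with at most $n$ leaves over a fixed set of atoms, the results are these:

- Linear *car* and *cdr* require $2^{n-1}$ units, so the original construction is optimal up to a constant factor. This is a standard rank argument (Section 3.1).
- All but polynomially many units of a recursive tensor product representation with $\pm1$ roles can be discarded. One layer of quadratic sigma-pi units with rounding still computes *car* and *cdr* exactly (Section 3.2.1).
- With $0/1$ roles, $2^{O(\log^2 n)}$ retained units suffice, and rounded linear units compute *car* and *cdr*. For such roles, no choice of retained units reduces the order of the exponent (Section 3.2.2).
- With Boolean superposition, $2^{O(\log^2 n)}$ units suffice if the layer may contain both AND and OR units (Section 3.3.1).
- If the layer contains only AND units, as in Willshaw's retrieval rule, the logarithm of the least number of units lies between $\Omega(n^{1/3})$ and $O(n^{1/3}\log^{2/3}n)$. For a range of bounded depths it is determined asymptotically, constant included (Sections 3.3.2 and 3.4).

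### 1.2. Exact operations and clean-up

It might be objected that compact codes for trees are easy to find, and that noise can be removed by a clean-up memory. But the result of *car* is itself a tree, one of exponentially many. Cleaning it up ordinarily means consulting a stored list of subtrees, or decoding the whole subtree and encoding it again.

Smolensky's definition of the representation of an operator [21, Definition 3.7] asks for more. The pattern extracted for a subtree must be the very pattern that represents the subtree on its own, with no trace of its former sibling. Operations can then be iterated without accumulating error. That is the requirement studied here. None of the constructions meets it through high precision: every activity is a bit or an integer of magnitude at most $n$.

### 1.3. Outline of the paper

Section 2 defines the representations and the kinds of units, and relates them to earlier work. Section 3 proves the bounds, first for real scalars and then for Boolean scalars. Section 4 states what remains open.

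## 2. Exact Representation of Trees: Definition and Examples

### 2.1. Trees and their roles

Fix a finite set $A$ of at least two atoms. A *tree* is an atom or an expression $cons(s_0,s_1)$, whose *car* is $s_0$ and whose *cdr* is $s_1$.

As in [21], a position is named by a bit string, its *address*, whose **last** bit is the step taken at the root. The root has the empty address $\varepsilon$, and position $x$ of $s_b$ becomes position $xb$ of $cons(s_0,s_1)$. Write $\beta_a(s)$ for the set of addresses at which $s$ has the atom $a$. For example, $s=cons(cons(a,a'),a)$ has $\beta_a(s)=\{00,1\}$ and $\beta_{a'}(s)=\{10\}$.

Let $S(n,d)$ be the set of trees with at most $n$ leaves and depth at most $d$, where $2\le d\le n-1$. Then $S(n)=S(n,n-1)$ contains all trees with at most $n$ leaves. Logarithms are to base 2.

The lower bounds use the following shapes. For a nonempty $Y\subseteq\{0,1\}^h$, let $\mathcal T(Y)$ be the unlabelled tree whose internal nodes are the proper suffixes of members of $Y$. It has depth $h$, every member of $Y$ is a leaf, and

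$$\mathcal T(Y)\text{ has at most }1+h|Y|\text{ leaves.}\tag{1}$$

### 2.2. Representations and operations

**Definition 2.1.** A *tensor product representation* of $S(n,d)$ with $N$ *role units* assigns an $N$-component vector $\mathbf r_x$ to each address of length at most $d$, and sets

$$\Psi(s)=\sum_{a\in A}\ \sum_{x\in\beta_a(s)}\mathbf f_a\otimes\mathbf r_x .$$

Here the $\mathbf f_a$ are standard basis vectors, so there are $|A|N$ binding units. The scalars are real, or Boolean with $1+1=1$.

The representation has *linear cons* if there are matrices $\mathbf A_0,\mathbf A_1$ with $\mathbf r_{xb}=\mathbf A_b\mathbf r_x$ whenever $|x|<d$. In that case, within $S(n,d)$,

$$\Psi(cons(s_0,s_1))=(\mathbf 1\otimes\mathbf A_0)\Psi(s_0)+(\mathbf 1\otimes\mathbf A_1)\Psi(s_1).$$

**Definition 2.2.** A *linear unit* computes a linear form in its inputs. A *rounding unit* computes the integer nearest to a linear form. A *quadratic rounding unit* computes the integer nearest to a quadratic form; it is a sigma-pi unit with two inputs per site, followed by rounding. A *conjunctive unit* computes the AND of a subset of its binary inputs, and a *disjunctive unit* computes the OR.

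Conjunctive and disjunctive units are both special cases of threshold units.

**Definition 2.3.** Let $\Psi$ be any mapping from $S(n,d)$ to vectors with $M$ components. It is *exact* for a class of units if it is one-to-one and there are maps $C_0,C_1$ on such vectors, each component of which is a single unit of the class, with

$$C_b\Psi(cons(s_0,s_1))=\Psi(s_b)\quad\text{whenever }cons(s_0,s_1)\in S(n,d).\tag{2}$$

For $y=y_1\dots y_h$, put $C_y=C_{y_1}\circ\dots\circ C_{y_h}$. If $s$ has the subtree $s'$ at address $y$, then $C_y\Psi(s)=\Psi(s')$.

Every construction below has a role unit that is active only for the address $\varepsilon$. In that case (2) already implies that $\Psi$ is one-to-one. The binding units for this role unit show whether a tree is an atom, and which. If it is not an atom, we apply $C_0,C_1$ and use induction on the number of leaves.

**Definition 2.4.** Let $\mathbf g_0,\mathbf g_1\in\mathbb R^p$ be two *step vectors*. The *full recursive representation* uses

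$$\mathbf r_x=\mathbf g_{x_1}\otimes\dots\otimes\mathbf g_{x_h},$$

with separate units for each *level* $h$. A role unit of level $h$ is a word $\rho_1\dots\rho_h$ of component indices. Its value is $\prod_i\mathbf g_{x_i}(\rho_i)$ on addresses of length $h$, and zero on all others. A *pruned representation* retains only a subset of these role units.

If the retained words are closed under deleting the last letter, then *cons* is linear, since $\mathbf r_{xb}(\rho\sigma)=\mathbf g_b(\sigma)\,\mathbf r_x(\rho)$ for every letter $\sigma$.

### 2.3. Previous representations

Earlier representations meet different parts of these requirements.

- Smolensky's construction [21, Theorems 3.12 and 3.13], cut off at depth $d$, is exact for linear units and has $2^{d+1}-1$ role units. The recursive role vectors of Definition 2.4 are those of Legendre, Miyata and Smolensky [13].
- Holographic reduced representations [18], matrix binding [8] and Maher's tree embeddings [15] compose trees linearly in a space of fixed dimension. Their linear unbinding leaves crosstalk, which is removed by clean-up or by decoding node by node. The subspace method of Pence, Yamada and Singh [17] also retrieves in the presence of interference.
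- Pollack's recursive auto-associative memory [19] has one-layer operations. They are trained, carry no guarantee of exactness, and include a nonlinear *cons*.
- The sparse coordinate trees of Soulos et al. [22] are exact and compact. They store a list of the occupied addresses and operate on it by index arithmetic, so they are not superpositions over a small fixed set of units.
- Boolean superposition of flat sets has been studied through superimposed codes [12], Willshaw networks [23] and Bloom filters [3]; see also [6]. There one retrieves membership in a set. Here one must retrieve an entire code word, which must be ready for retrieval again.

I know of no earlier subexponential representation of $S(n)$ with linear *cons* that is exact for any of the classes in Definition 2.2, and of no earlier superpolynomial lower bound for conjunctive units. The borrowed tools are credited where they are used.

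## 3. Exact Representation of Trees: Properties

### 3.1. Linear operations

We begin with the baseline. It is an instance of the Hankel rank argument for weighted automata [5, 7].

**Theorem 3.1.** *Over any field, a representation of $S(n,d)$ that is exact for linear units has at least $2^d$ units.*

**Proof.** Fix atoms $a\ne a'$. For $x\in\{0,1\}^d$, let $s_x$ be $\mathcal T(\{x\})$ with $a$ at every leaf, and let $s'_x$ differ from it only by having $a'$ at $x$. Both lie in $S(n,d)$. Put $\mathbf v_x=\Psi(s_x)-\Psi(s'_x)$.

Then $C_x\mathbf v_x=\Psi(a)-\Psi(a')\ne\mathbf 0$. Now let $y\ne x$ have length $d$. At the first step where $y$ leaves the path $x$, both trees yield the atom $a$. Hence $C_y\mathbf v_x=\mathbf 0$. The $2^d$ vectors $\mathbf v_x$ are therefore linearly independent. □

### 3.2. Discarding binding units

In this section *car* and *cdr* compute the units of level $h$ from those of level $h+1$, separately for each atom. Outputs of level $d$ are zero.

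#### 3.2.1. *Fully distributed roles and sigma-pi units*

Take $\mathbf g_0=(1,1)$ and $\mathbf g_1=(1,-1)$, with components indexed by 0 and 1. A role unit of level $h$ is then a vector $\rho\in\mathbb F_2^h$, and its value on $x$ is $(-1)^{\rho\cdot x}$.

A discarded activity can be recovered from products of retained ones. The identity used is a discrete form of Sayre's equation in crystallography [20], averaged over a small-bias set in the sense of Naor and Naor [16].

**Theorem 3.2.** *For these step vectors there is a pruned representation of $S(n,d)$ with at most $64\,n^8(d+1)^4$ role units that has linear cons and is exact for quadratic rounding units.*

**Proof.** Let $R=8n^4(d+1)$. There are $\eta_1,\dots,\eta_R\in\mathbb F_2^d$ such that

$$\Big|\frac1R\sum_{l=1}^R(-1)^{\eta_l\cdot v}\Big|\le\frac1{2n^2}\qquad\text{for all }v\ne0.\tag{3}$$

Indeed, for independent uniform $\eta_l$, Hoeffding's inequality bounds the probability that (3) fails by $2^d\cdot2\exp(-R/8n^4)<1$.

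Let $e_1,\dots,e_d$ be the standard basis of $\mathbb F_2^d$, and let $e_0=0$. Retain all prefixes of the words

$$\eta_i+\eta_{i'}+e_j\qquad(1\le i,i'\le R,\ \ 0\le j\le d).$$

There are at most $(d+1)^2R^2$ of these, and *cons* is linear.

Fix $s=cons(s_0,s_1)$, an atom $a$ and a level $h<d$. Truncate all words to length $h+1$. Let $X$ be the set of members of $\beta_a(s)$ of that length, and put $\mu(\rho)=\sum_{x\in X}(-1)^{\rho\cdot x}$. For any $\rho,\sigma$, define

$$Q(\rho,\sigma)=\frac1R\sum_l\mu(\rho+\eta_l)\,\mu(\sigma+\eta_l)=\sum_{x,y\in X}(-1)^{\rho\cdot x+\sigma\cdot y}\,\frac1R\sum_l(-1)^{\eta_l\cdot(x+y)}.$$

The terms with $x=y$ sum to $\mu(\rho+\sigma)$. There are fewer than $n^2$ others, so (3) gives

$$|Q(\rho,\sigma)-\mu(\rho+\sigma)|<\tfrac12.\tag{4}$$

A retained unit of level $h$ consists of the first $h$ letters of some $\omega=\eta_i+\eta_{i'}+e_j$. Its activity for the atom $a$ in $\Psi(s_b)$ is the integer

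$$\tfrac12(-1)^{b\,\omega_{h+1}}\big[\mu(\omega)+(-1)^b\mu(\omega+e_{h+1})\big].$$

Replace $\mu(\omega)$ by $Q(\eta_i+e_j,\ \eta_{i'})$, and replace $\mu(\omega+e_{h+1})$ by $Q(\eta_i+e_j,\ \eta_{i'}+e_{h+1})$. Every factor in the resulting quadratic form is the activity of a retained unit of level $h+1$. By (4), the form differs from the required integer by less than $1/2$. □

#### 3.2.2. *Binary roles and rounding units*

Multiplication can be avoided at a quasi-polynomial cost. Take $\mathbf g_0=(1,0)$ and $\mathbf g_1=(1,1)$. A role unit of level $h$ is now a set $I\subseteq\{1,\dots,h\}$, with value $\prod_{i\in I}x_i$. We use the fact, familiar from approximate inclusion–exclusion [10, 14], that a long conjunction is very close to a polynomial of lower degree.

**Theorem 3.3.** *For these step vectors, retain the units with $|I|\le\lfloor\log n\rfloor+1$. The resulting representation of $S(n,d)$ has at most $(d+1)^{\log n+2}$ role units, has linear cons, and is exact for rounding units.*

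**Proof.** Put $c=\lfloor\log n\rfloor+1$. Each level has at most $(d+1)^c$ retained units, and the retained words are closed under deleting the last letter.

With $X$ as in the previous proof, let $\mu(J)=\sum_{x\in X}\prod_{i\in J}x_i$. For a retained unit $I$ of level $h$, put $J=I\cup\{h+1\}$. The activity of $I$ is $\mu(J)$ in $\Psi(s_1)$ and $\mu(I)-\mu(J)$ in $\Psi(s_0)$. Both quantities are available unless $|J|=c+1$. In that case,

$$\Big|\mu(J)+\sum_{K\subsetneq J}\big(-\tfrac12\big)^{|J\setminus K|}\mu(K)\Big|=\Big|\sum_{x\in X}\prod_{i\in J}\big(x_i-\tfrac12\big)\Big|\le\frac n{2^{c+1}}<\frac12 .$$

So $\mu(J)$ differs by less than $1/2$ from a linear form in retained activities. □

No better choice of retained units changes the order of the exponent, however *car* and *cdr* are computed. The obstruction is an alternating sum of the kind Smolensky calls an annihilator [21, Definition 3.15].

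**Theorem 3.4.** *Let the step vectors have entries in $\{0,1\}$ and any dimension. If $1\le c\le d$ and $2^cd<n$, then every one-to-one pruned representation of $S(n,d)$ retains at least $2^{-c}\binom dc$ role units of level $d$. In particular, such a representation of $S(n)$ needs $2^{(1/4-o(1))\log^2n}$ role units.*

**Proof.** A nonzero role unit of level $d$ is the indicator of a subcube: it prescribes the bits of $x$ on some set $I$.

Given a $c$-set $J\subseteq\{1,\dots,d\}$ and $x\in\{0,1\}^d$, let $Y$ be the set of addresses that agree with $x$ outside $J$. Label $\mathcal T(Y)$ in two ways. The first has $a'$ at the members of $Y$ of even parity, the second has $a'$ at those of odd parity, and both have $a$ elsewhere. By (1), both trees lie in $S(n,d)$.

Their representations differ only if some retained unit has a nonzero alternating sum over $Y$. This requires that $J\subseteq I$ and that $x$ take the prescribed values on $I\setminus J$. For a unit with $|I|=j$, the fraction of pairs $(J,x)$ meeting these conditions is

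$$\binom jc\,2^{c-j}\Big/\binom dc\ \le\ 2^c\Big/\binom dc .$$

Every pair must be served by some unit, which gives the bound. For $S(n)$, restrict to $d=\lfloor\sqrt n\rfloor$, take $c=\lfloor\frac12\log n\rfloor-1$, and use $\binom dc\ge(d/c)^c$. □

### 3.3. Boolean superposition

With Boolean scalars, a role unit is described by its *receptive field*, the set $L$ of addresses that activate it. The binding unit $(a,L)$ is on exactly when $\beta_a(s)$ meets $L$.

Each field used below consists of addresses of one length, its level. We also include one empty field, whose units are always off, and outputs of level $d$ copy these units. Write $Lb=\{xb:x\in L\}$. The sets $L/b=\{x:xb\in L\}$ are the *sections* of $L$.

**Lemma 3.5.** *Suppose that each section of each field of positive level is a union of fields. Then cons is linear.*

**Proof.** For fields $L'$ and $L$ of levels $h+1$ and $h$, let $\mathbf A_b(L',L)=1$ iff $Lb\subseteq L'$. Let all other entries be zero. Then $(\mathbf A_b\mathbf r_x)(L')=1$ iff $x$ lies in a field contained in $L'/b$. By hypothesis, this happens iff $xb\in L'$. □

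#### 3.3.1. *Retrieval by threshold units*

The next construction combines the polynomial superimposed codes of Kautz and Singleton [12] with the restriction of polynomials to curves, which comes from the theory of local decoding [1, 9]. There are two kinds of role unit, and each kind is retrieved from the other.

**Theorem 3.6.** *There is a Boolean tensor product representation of $S(n,d)$ with $n^{O(\log d)}$ role units that has linear cons and is exact for the class consisting of conjunctive and disjunctive units together.*

**Proof.** Let $m=\lceil\log d\rceil$, and let $q$ be a prime with $2mn<q\le4mn$. Choose distinct points $p_1,\dots,p_d\in\{0,1\}^m\subseteq\mathbb F_q^m$. Let $\delta_i$ be the multilinear polynomial equal to 1 at $p_i$ and to 0 on the rest of $\{0,1\}^m$. To each address $x$ associate

$$P_x=\sum_{i\le|x|}x_i\delta_i .$$

Then $\deg P_x\le m$, $P_x(p_i)=x_i$ for $i\le|x|$, and $P_{xb}=P_x+b\,\delta_{|x|+1}$.

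For $2\le j\le d$ and $u\in\mathbb F_q^m$, let $\gamma_{j,u}:\mathbb F_q\to\mathbb F_q^m$ be the curve of degree at most two that takes the values $p_j,p_{j-1},u$ at $0,1,2$. The fields of level $h$ are

$$K_h(\gamma,\phi)=\{x\in\{0,1\}^h:P_x\circ\gamma=\phi\},$$

$$D_h(u,v,b)=\{xb:|x|=h-1,\ P_x(u)=v\}\qquad(h\ge1).$$

Here $\gamma$ is one of the curves, $\phi$ is a univariate polynomial of degree at most $2m$, and $v\in\mathbb F_q$. There are at most $(d+1)(dq^{3m+1}+2q^{m+1})=n^{O(\log d)}$ fields. They include $K_0(\gamma,0)=\{\varepsilon\}$.

We have $K_{h+1}(\gamma,\phi)/b=K_h(\gamma,\phi-b\,\delta_{h+1}\circ\gamma)$. One section of $D_{h+1}(u,v,b)$ is empty, and the other is the union of the $K_h(\gamma_{2,u},\phi)$ with $\phi(2)=v$. Lemma 3.5 therefore gives linear *cons*.

To compute the unit $(a,L)$ of $\Psi(s_b)$, we must decide whether $\beta_a(s)$ meets $Lb$. Let $L$ have level $h<d$.

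First suppose $L=D_h(u,v,b')$. Then $Lb$ is the union of the fields $K_{h+1}(\gamma_{h+1,u},\phi)$ with

$$\phi(0)=b,\qquad\phi(1)=b',\qquad\phi(2)=v+b'\delta_h(u)+b\,\delta_{h+1}(u).$$

So a disjunctive unit decides the question.

Now suppose $L=K_h(\gamma,\phi)$. Take the AND, over $\tau\in\mathbb F_q$, of the units $(a,D_{h+1}(\gamma(\tau),\phi(\tau),b))$. If $\beta_a(s_b)$ meets $L$, all of these are on. Otherwise, each $x\in\beta_a(s_b)$ of length $h$ satisfies $P_x(\gamma(\tau))=\phi(\tau)$ for at most $2m$ values of $\tau$. Then at most $2mn<q$ inputs are on, and the AND is off. □

#### 3.3.2. *Retrieval by conjunctive units*

The Boolean counterpart of self-addressing unbinding is Willshaw's rule [23]. Activity is sent backwards along the connections $\mathbf A_b$, and a unit comes on when all of its lines are active. Thus $(a,L)$ is computed as the AND of the units $(a,L')$ of the next level with $L'\supseteq Lb$. This rule is correct provided the fields have the following property.

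> **Separation.** If $L$ has level $h<d$ and $\beta_a(s)$ misses $Lb$, then $\beta_a(s)$ misses some field $L'\supseteq Lb$ of level $h+1$.

**Theorem 3.7.** *There are Boolean tensor product representations with linear cons, exact for conjunctive units under Willshaw's rule, whose number $N$ of role units satisfies:*

*(a) $\log N\le\sqrt{2d\log(4nd)}+O(\log n)$ for $S(n,d)$;*

*(b) $\log N=O(n^{1/3}\log^{2/3}n)$ for $S(n)$.*

**Proof.** (a) We cut addresses into blocks and replace completed blocks by a fingerprint, in the manner of [11]. Let $q$ be a prime with $nd<q\le2nd$. Put $\ell=\lceil\log q\rceil$ and $t=\lceil\sqrt{2d/\ell}\,\rceil$. Define

$$B_j=(t-j)\ell,\qquad h_0=0,\qquad h_{j+1}=h_j+B_j\qquad(0\le j<t).$$

Then $h_t=\ell t(t+1)/2>d$. For $\alpha=(\alpha_0,\dots,\alpha_{j-1})\in\mathbb F_q^j$ and $|x|\ge h_j$, put

$$\Phi_\alpha(x)=\sum_{l<j}\ \sum_{i=1}^{B_l}x_{h_l+i}\,\alpha_l^{\,i}.$$

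At a level $h\le d$ with $h_j\le h<h_{j+1}$, the fields are

$$L(\alpha,v,z)=\{x\in\{0,1\}^h:\ \Phi_\alpha(x)=v,\ \ x_{h_j+1}\dots x_h=z\},$$

for $\alpha\in\mathbb F_q^j$, $v\in\mathbb F_q$ and $z\in\{0,1\}^{h-h_j}$. At level 0 they include $\{\varepsilon\}$.

Block $j$ contributes fewer than $q^{j+1}2^{B_j}\le2^{(t+1)\ell}$ fields. Hence $\log N\le\sqrt{2d\ell}+2\ell+\log t$. Since $\ell\le\log(4nd)$, this is the stated bound.

It remains to check sections and separation between levels $h$ and $h+1\le d$. If $h+1<h_{j+1}$, then $Lb$ is itself a field, and each section is a field or is empty.

Suppose $h+1=h_{j+1}$. The value $\Phi_{(\alpha,\alpha_j)}(xb)$ depends on $x$ only through $\Phi_\alpha(x)$ and $x_{h_j+1}\dots x_h$. So sections are unions of fields. For separation, associate to each address $y$ of length $h+1$ the polynomial

$$G_y(\tau)=\Phi_\alpha(y)+\sum_{i=1}^{B_j}y_{h_j+i}\,\tau^i .$$

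Then $y\in L(\alpha,v,z)b$ iff $G_y$ equals $G(\tau)=v+\sum_i(zb)_i\tau^i$. If $\beta_a(s)$ misses this set, each of its members of length $h+1$ has $G_y(\tau)=G(\tau)$ for at most $B_j\le d$ values of $\tau$. Since $nd<q$, some $\alpha_j$ avoids all these values. The field $L((\alpha,\alpha_j),G(\alpha_j),\varepsilon)$ is the required $L'$.

(b) We may assume that $n$ is large. Let $H=\lceil n^{2/3}\log^{1/3}n\rceil$ and $k=\lfloor n/H\rfloor$. Up to level $H$, use the fields of part (a) with $H$ in place of $d$. Their verification used nothing about the tree except $|\beta_a(s)|\le n$.

At a level $h>H$, use all sets

$$\{x\in\{0,1\}^h:\ x_1\dots x_H\in L_0,\ \ x_i=z_i\text{ for }i\in I\},$$

where $L_0$ is a field of level $H$, $I\subseteq\{H+1,\dots,h\}$, $|I|\le k$, and the $z_i$ are bits. Each section of such a set is a field or is empty.

For separation, let $L$ have level $h\ge H$, and suppose that $\beta_a(s)$ misses $Lb$. The set $Lb$ is given by some $L_0$ and at most $k+1$ bit constraints. Consider the addresses $y\in\beta_a(s)$ of length $h+1$ with $y_1\dots y_H\in L_0$. Each violates a constraint on its suffix $y_{H+1}\dots y_{h+1}$.

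Distinct suffixes of this kind are addresses of disjoint subtrees, each of depth at least $H$ and hence with more than $H$ leaves. So there are at most $k$ of them. Keep the condition involving $L_0$ and one violated constraint for each suffix. This gives the required field $L'$.

Finally, the number of fields is at most $n(2n)^k$ times the number up to level $H$. Thus

$$\log N=O\Big(\sqrt{H\log n}+\frac nH\log n\Big)=O(n^{1/3}\log^{2/3}n).\qquad\square$$

### 3.4. The limit of conjunctive retrieval

Theorem 3.7 is nearly optimal. The next result assumes neither superposition nor anything about *cons*.

**Theorem 3.8.** *Let $\Psi$ be a representation by $M$ binary units that is exact for conjunctive units alone, or exact for disjunctive units alone.*

*(a) If it represents $S(n,d)$ with $n\ge5d^2$, then*

$$\log M>\sqrt{2d\log(n/4d^2)}-\tfrac12\log n-2 .$$

*(b) If it represents $S(n)$, then*

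$$\log M>(2n/3)^{1/3}-\tfrac52 .$$

The idea is as follows. A small network must use the same unit to record the absence of an atom from several different subtrees. Placing that atom in one of them switches the unit off. Exactness then forces a new unit to carry the record for the others. Repeating this at successive depths multiplies the number of units required.

**Proof.** Both parts follow from the next lemma.

**Lemma 3.9.** *Let $\Psi$ be such a representation of $S(n,d)$, and let $k\ge2$ be an integer. Put*

$$\lambda=\log M,\qquad\kappa=\log\frac{k+1}2,\qquad t=\Big\lfloor\frac\lambda\kappa\Big\rfloor+1,\qquad H=\frac{(\lambda+2+\kappa/2)^2}{2\kappa}.$$

*Then $t\le H$, and either $H>d$ or $1+H(1+tk)>n$.*

For (a), take $k=\lfloor n/d^2\rfloor-2\ge3$, so that $\log(n/4d^2)\le\kappa\le\log n$. If $H\le d$, then $t\le d$ and $1+H(1+tk)\le d^2(k+2)\le n$, contrary to the lemma. Hence $H>d$. This says that $\lambda>\sqrt{2d\kappa}-\kappa/2-2$, which gives (a).

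For (b), take $k=3$ and $d=n-1$. Then $\kappa=1$, $t\le\lambda+1$ and $H=\frac12(\lambda+\frac52)^2$. Either alternative of the lemma gives

$$n<1+H(3\lambda+4)\le\tfrac32\big(\lambda+\tfrac52\big)^3 .$$

**Proof of Lemma 3.9.** Complementing all bits exchanges conjunctive and disjunctive units, so assume that the units are disjunctive. Identify each pattern with its set of active units. Every $C_y$ then preserves unions.

Since $\Psi$ is one-to-one, there are atoms $a,a'$ and a unit $v_*\in\Psi(a)\setminus\Psi(a')$. Say that a unit $v$ *forbids* the address $y$ if $v_*\in C_y\{v\}$. If $s$ has $a'$ at $y$, then $C_y\Psi(s)=\Psi(a')$ does not contain $v_*$. Therefore

$$\text{a unit that forbids }y\text{ is off in every tree with }a'\text{ at }y.\tag{5}$$

For $x\in\{0,1\}^h$ and $Y\subseteq\{0,1\}^h\setminus\{x\}$, let $s(x,Y)$ be $\mathcal T(\{x\}\cup Y)$ with $a'$ at the members of $Y$ and $a$ elsewhere.

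A *ladder* of height $h$, length $w$ and load $g$ consists of an address $x\in\{0,1\}^h$ and pairs $(v_1,Y_1),\dots,(v_w,Y_w)$, with $Y_i\subseteq\{0,1\}^h\setminus\{x\}$ and $|Y_i|\le g$, such that:

- $v_i$ is on in $s(x,Y_i)$ and forbids $x$;
- if $i<i'$, then $v_i$ forbids a member of $Y_{i'}$.

For $i<i'$, the unit $v_i$ is off in $s(x,Y_{i'})$ by (5), while $v_{i'}$ is on. So the units of a ladder are distinct, and $w\le M$.

*Extending a ladder.* Suppose a ladder is given, and let $B\ge1$ satisfy $2^Bw\ge2M$. We construct a ladder of height $h+B$, load $g+k$ and length at least $(k+1)w/2$. That all the trees involved lie in $S(n,d)$ will be checked afterwards.

For each $z\in\{0,1\}^B$ and each $i$, set $Y^0=\{yz:y\in Y_i\}$. Then perform the following steps for $l=0,1,\dots,k$.

1. The members of $Y^l$ that end in $z$ are exactly those of $Y^0$. Hence $s(xz,Y^l)$ has the subtree $s(x,Y_i)$ at address $z$. By exactness, there is a unit $v^l$ that is on in $s(xz,Y^l)$ and has $v_i\in C_z\{v^l\}$. Since $C_{yz}=C_yC_z$, this unit forbids $yz$ whenever $v_i$ forbids $y$.
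2. If every address of length $h+B$ forbidden by $v^l$ ends in $z$, stop, and say that the pair $(i,z)$ is *stuck at* $v^l$.
3. Otherwise choose an address $y^l$ of length $h+B$ that is forbidden by $v^l$ and does not end in $z$. Put $Y^{l+1}=Y^l\cup\{y^l\}$.

No two pairs are stuck at the same unit. First, the unit determines $z$: it forbids $xz$, and every address of that length which it forbids ends in $z$. Second, for fixed $z$ and $i<i'$, every unit produced for $i$ forbids an address $yz$ with $y\in Y_{i'}$. By (5), it is off in all the trees used for $i'$, so it is not produced for $i'$.

There are thus at most $M$ stuck pairs. Choose a $z$ for which at most $M/2^B\le w/2$ indices $i$ are stuck. For the remaining indices, list the pairs $(v^l,Y^l)$, $0\le l\le k$, in lexicographic order of $(i,l)$.

This list is a ladder for the address $xz$. The first condition holds by step 1. The second holds between different indices $i<i'$ by the observation just made. It holds between $l<l'$ for the same index because $v^l$ forbids $y^l\in Y^{l'}$. This completes the extension.

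*Iterating.* For $0\le j<t$, let $B_j=\lceil\lambda+1-j\kappa\rceil$, which is at least 1. Then

$$t\le\sum_{j<t}B_j\le t\Big(\lambda+2+\frac\kappa2\Big)-\frac{\kappa t^2}2\le H .$$

Suppose that $H\le d$ and $1+H(1+tk)\le n$. Start with the ladder of height 0 consisting of the pair $(v_*,\emptyset)$. After $j$ extensions the length $w$ is at least $2^{j\kappa}$, so $2^{B_j}w\ge2M$ and the next extension may use $B=B_j$.

During $t$ extensions, every tree $s(x,Y)$ that we use has depth at most $H$ and $|Y|\le tk$. By (1), all these trees lie in $S(n,d)$. The final ladder has length at least $2^{t\kappa}>M$, a contradiction. □

A ladder is a triangular version of the fooling sets used for nondeterministic automata [2]. In that language, (2) together with injectivity says that different trees give inequivalent sets of states, which is close to the minimal-determinization condition studied by Brzozowski and Tamm [4]. The extension step is what turns that condition into a bound for sparse trees.

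Theorems 3.7 and 3.8 together give the following.

**Corollary 3.10.** *Fix the set of atoms. The least number of units in a binary representation of $S(n)$ that is exact for conjunctive units is $2^{n^{1/3+o(1)}}$. For $S(n,d)$, if $n\to\infty$ with $\log n=o(d)$ and $\log d=o(\log n)$, the least number is*

$$2^{(1+o(1))\sqrt{2d\log n}} .$$

*Both rates are attained by Boolean tensor product representations with linear cons.*

## 4. Conclusion

These results have several limits. They concern growth rates, and the constructions are too large for practical use as they stand. For quadratic units, Theorem 3.2 gives $O(n^{12})$ units for $S(n)$, while counting trees shows only that $\Omega(n/\log n)$ are needed when activities are integers of magnitude at most $n$. For conjunctive units, a factor $\log^{2/3}n$ separates the two exponents when the depth is unrestricted. The lower bound of Theorem 3.4 applies only to pruned representations with $0/1$ step vectors. I have not determined whether some other representation with linear *cons* and polynomially many units is exact for rounding units or for threshold units.

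In summary, the exponential size of the tensor product representation of trees is necessary when *car* and *cdr* are linear, and avoidable as soon as their units may apply one of several simple nonlinearities. With superposition, linear *cons* and exact one-step operations all retained, conjunctive retrieval lowers the size to $2^{n^{1/3+o(1)}}$ and no further. Thresholds or rounding make it quasi-polynomial. Rounding combined with the multiplicative junctions already used for tensor product binding makes it polynomial.
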